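\documentclass[aps,prl,reprint,10pt,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{\ket{#1}\!\!\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\allowdisplaybreaks[4]

\begin{document}

\title{Thriftier shadow estimation: weighting Pauli paths and counting T-gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

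\begin{abstract}
Thrifty shadow estimation runs each random circuit many times, and its accuracy is limited by the part of the variance that repetition does not remove.
For Clifford circuits with $k$ T-gates on many qubits, Helsen and Walter bounded this part by $\bigO((3/4)^k)$, and Chen and Zhu showed that this rate is exact for the standard estimator.
We show that the same data support an exponentially better unbiased estimator.
It lowers the variance to $\bigO((2/3)^k)$, and it raises the number of times a circuit can be reused at constant statistical overhead from $(4/3)^k$ to $2^{k/2}$.
We prove that $(2/3)^k$ is optimal up to a constant factor among all unbiased estimators and all Clifford+T circuits with $k$ T-gates, with any number of ancillas.
Finally, we determine how many distinct circuits are needed for a given accuracy, with a lower bound that also covers biased and nonlinear estimators.
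\end{abstract}
\maketitle

Randomized measurements are among the most practical ways to characterize large quantum systems.
In the shadow estimation protocol of Huang, Kueng and Preskill~\cite{hkp}, one applies a random circuit~$U$ to an $n$-qubit state~$\rho$, measures a bit string~$x$, and turns the pair $(U,x)$ into an estimate of $\tr(O\rho)$.
For random Clifford circuits the variance is at most $3\tr(O^2)$, whatever the dimension $d=2^n$.
Loading a new circuit is often much slower than repeating an old one, so experiments run each circuit some number $R$ of times.
This \emph{thrifty} protocol was analyzed by Helsen and Walter~\cite{hw}, and independently by Zhou and Liu~\cite{zhouliu}.

Helsen and Walter found that reusing Clifford circuits can be useless, and that a few T-gates repair this.
Following~\cite{haferkamp}, they considered the interpolating family
\begin{equation}\label{eq:family}
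  \mathbb U_k=\{C_k\T C_{k-1}\cdots\T C_0\},
\end{equation}
where the $C_j$ are independent uniformly random Clifford unitaries and $\T=\mathrm{diag}(1,e^{i\pi/4})$ acts on the first qubit.
They proved that for traceless~$O$ the average of $R$ shots of one circuit has variance $\VV/R+(1-1/R)\VV_*$, where $\VV$ is the single-shot variance and, up to corrections that vanish with $1/d$,
\begin{equation}\label{eq:hw}
  \VV_*\leq 30\,(3/4)^k\tr(O^2)
\end{equation}
\cite[Theorem~4]{hw}.
The best previous result that we know of is due to Chen and Zhu~\cite{chenzhu}.
They lowered the constant from $30$ to $2$ and showed that one layer of $k$ T-gates does equally well.
They also proved that $\VV_*=2(3/4)^k+\bigO(1/d)$ when the fidelity of a stabilizer state with itself is estimated.
Hence no better analysis of the standard estimator can improve the rate~$3/4$.

Here we improve the rate to $2/3$ by changing only the classical post-processing, and we prove that $2/3$ is the best possible.
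The freedom to choose among unbiased estimators has been exploited before, in the optimization of dual frames~\cite{innocenti,fischer,malmi}.
The cost of reuse has also been reduced with the help of a known approximation of the state~\cite{vermersch}.
Our estimator is explicit and needs no prior knowledge of the state or of the observables.

\begin{figure}
\noindent\fbox{\parbox{0.95\linewidth}{\raggedright
\textbf{Weighted thrifty shadow estimation with $\mathbb U_k$}

\smallskip
\emph{Measurement:}
Sample $C_0,\dots,C_k$. Run the circuit on $R$ copies of $\rho$, obtaining $x_1,\dots,x_R$.

\smallskip
\emph{Post-processing:}
\begin{enumerate}
\item Propagate $\proj{x_r}-I/d$ backwards through the circuit in the Pauli basis.
\item Multiply each term that has branched $w$ times by $\gamma(w)$. Call the resulting operator $A_r$.
\item For traceless $O$, output $\frac{d+1}{R}\sum_{r=1}^R\tr(OA_r)$.
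\end{enumerate}}}
\caption{\label{fig:protocol}%
One round of the protocol, with the weights of \cref{eq:gamma}.
The choice $\gamma\equiv1$ gives the standard estimator.
Independent rounds can be combined by a mean or a median of means.}
\end{figure}

\section{Weighted shadow estimation}
Throughout, $n\geq2$, observables are traceless, and the constants hidden in asymptotic notation are universal.
We write $\VV_R(O,\rho)$ for the variance of an estimate computed from $R$ shots of one random circuit.
For $\lambda\in[0,1]$ let
\begin{equation}\label{eq:g}
  g_R(\lambda)=\frac{R}{1+(R-1)\lambda},
\end{equation}
which lies between $\frac12\min\{R,1/\lambda\}$ and $\min\{R,1/\lambda\}$.
In survey sampling this is the effective size of a cluster of $R$ observations with correlation~$\lambda$~\cite{kish}.
Our results are expressed in terms of the \emph{effective number of shots}
\begin{equation}\label{eq:nu}
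  \nu_k(R)=2^{-k}\sum_{w=0}^k\binom kw g_R(2^{-w}).
\end{equation}
All proofs are given in the Supplemental Material.

\smallskip\textbf{The interpolating family.}
We use the familiar expansion of a circuit into Pauli paths (see, e.g.,~\cite{aharonov}).
A T-gate fixes the Pauli operators that commute with $Z_1$ and splits each of the others into two.
To count the splittings, define a linear map on Pauli operators~$P$ by
\begin{equation*}
  \mc T_u(P)=\begin{cases}P&\text{if }PZ_1=Z_1P,\\ u\,\T^\dagger P\,\T&\text{otherwise.}\end{cases}
\end{equation*}
With $\mc C_j(A)=C_j^\dagger AC_j$, expand in powers of $u$:
\begin{equation}\label{eq:Gu}
  \mc G_u=\mc C_0\mc T_u\mc C_1\cdots\mc T_u\mc C_k=\sum_{w=0}^k u^w\mc G^{(w)}.
\end{equation}
Our estimate for the outcome $x$ is
\begin{equation}\label{eq:estimator}
  \mathbf X=(d+1)\sum_{w=0}^k\gamma(w)\tr\bigl[O\,\mc G^{(w)}(\proj x-I/d)\bigr],
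\end{equation}
with the weights
\begin{equation}\label{eq:gamma}
  \gamma(w)=g_R(2^{-w})/\tilde\nu,\qquad \tilde\nu=\EE\,g_R(2^{-\mathbf w}).
\end{equation}
Here $\mathbf w$ is binomial with $k$ trials and success probability $p=d^2/(2d^2-2)\approx1/2$.
If $k>3n$, we mark only the $3n$ T-gates closest to the measurement, set $u=1$ in the others, and use $3n$ trials.
\Cref{fig:protocol} summarizes the protocol.

\begin{theorem}\label{thm:main}
Let $k\geq0$ and $1\leq R\leq d$.
For the circuit set $\mathbb U_k$, the estimator~\eqref{eq:estimator} is unbiased, and its average over $R$ shots satisfies
\begin{equation*}
  \VV_R(O,\rho)\leq\bigl(4+\bigO(R/d)\bigr)\frac{\tr(O^2)}{\nu_k(R)}
\end{equation*}
for all $\rho$ and $O$. Moreover,
\begin{align*}
  1/\nu_k(R)&\leq 2/R+2\cdot2^{-k/2}&&\text{for all }R,\\
  1/\nu_k(R)&\leq 8\,(2/3)^k&&\text{for }R\geq2^{2k/3}.
\end{align*}
\end{theorem}

Thus the variance is $\bigO(1/R)$, as with fresh circuits, up to $R=2^{k/2}$.
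With the standard estimator this holds only up to $R\approx(4/3)^k$.
With further repetitions the variance falls to order $(2/3)^k$, in place of the $(3/4)^k$ in \cref{eq:hw}.
The restriction $R\leq d$ corresponds to the additive term $\bigO(1/d)$ in the bounds of~\cite{hw,chenzhu}.

The reason for the gain is that paths with $w$ branchings behave like a separate estimator with variance proportional to $1/g_R(2^{-w})$.
The standard estimator pays the mean of these variances, about $1/R+(3/4)^k$, whose second term is dominated by rare paths with $w\approx k/3$.
Inverse-variance weights pay the harmonic mean $1/\nu_k(R)$ instead.
The main work in the proof is to control the interference between paths, uniformly in $k$ and~$n$.

The price is slower post-processing.
The map $\mc T_u$ is a linear combination of the conjugations by $I$, $\T^2$ and $\T^4$, which are Clifford gates.
If $O$ is a Pauli operator or the traceless part of a stabilizer projector, \cref{eq:estimator} can therefore be evaluated in time $3^k\operatorname{poly}(n,k)$~\cite{ag}.
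This exceeds the cost of the standard estimator, but it is still polynomial in $n$ and in the inverse of the target variance.

\smallskip\textbf{Arbitrary bases.}
The same idea applies to any basis.
For a POVM $E=\{E_x\}$ and a Pauli operator $P$, set
\begin{equation}\label{eq:lambda}
\begin{aligned}
  \lambda_P&=\sum_x\frac{\tr(E_xP)^2}{d\tr(E_x)},\\
  \nu(E,R)&=\frac1{d-1}\sum_{P\neq I}\lambda_P\,g_R(\lambda_P).
\end{aligned}
\end{equation}
The $\lambda_P\in[0,1]$ are the eigenvalues of the Pauli-twirled measurement channel, as in~\cite{bu}.

\begin{theorem}\label{thm:basis}
Let $E$ be a measurement in any orthonormal basis, preceded by a uniformly random Clifford unitary, and let $1\leq R\leq d$.
There is an explicit unbiased estimator with
\begin{equation*}
  \VV_R(O,\rho)\leq\bigl(3+\bigO(R/d)\bigr)\frac{\tr(O^2)}{\nu(E,R)}.
\end{equation*}
If $E$ applies a T-gate and then a Hadamard gate to each of $k\leq n$ qubits before the readout, then $\nu(E,R)\geq\nu_k(R)$.
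\end{theorem}

The last example is the single-layer circuit of Chen and Zhu~\cite{chenzhu}, which therefore enjoys the same improvement.

\section{Lower bounds for circuit reuse}
We now ask whether better post-processing or better circuits could gain more.
We allow any distribution of POVMs~$E$, chosen independently of $O$ and~$\rho$.
A \emph{round} consists of sampling~$E$ and measuring $R$ copies of~$\rho$ with it.

\smallskip\textbf{Arbitrary estimators.}
The effective number of shots limits every estimator, however it depends on $O$, on the sampled measurements and on the outcomes.

\begin{theorem}\label{thm:lower}
Let $\bar\nu=\EE\,\nu(E,R)$.
\begin{enumerate}
\item[(a)] If $R\leq d$, there is an observable with $\tr(O^2)=1$ for which every unbiased estimator based on one round has $\max_\rho\VV_R(O,\rho)\geq1/(100\,\bar\nu)$.
\item[(b)] Let $d^{-1/2}\leq\eps\leq1/5$. Suppose that $L$ independent rounds suffice to estimate $\tr(O\rho)$ to within $\eps$ with probability $2/3$, for each $\rho$ and each $O$ with $\tr(O^2)\leq1$. Then $L\geq1/(1800\,\eps^2\bar\nu)$.
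\item[(c)] For $\mathbb U_k$ and $R\leq d$ we have $\bar\nu\leq2\nu_k(R)$.
\end{enumerate}
\end{theorem}

The proof uses Le Cam's two-point method with a random stabilizer code.
It follows that the worst-case variances in \cref{thm:main,thm:basis} are optimal for their circuit sets, up to a constant factor, for every $k$, every basis and every $R\leq d$.

\smallskip\textbf{Arbitrary circuits.}
By a \emph{measurement with $k$ T-gates} we mean the following: append any number of ancillas in the state $\ket0$, apply any unitary circuit of Clifford gates and at most $k$ T-gates, and measure all qubits in the computational basis.

\begin{theorem}\label{thm:count}
A measurement $E$ with $k$ T-gates has $\lambda_P\neq0$ for at most $d\,(3/2)^k$ Pauli operators~$P$. Consequently,
\begin{equation*}
  \nu(E,R)\leq\min\bigl\{R,\tfrac43(3/2)^k\bigr\}.
\end{equation*}
\end{theorem}

The proof covers the Pauli support by cosets of stabilizer groups, and shows that a T-gate raises the weight of a fractional cover by at most a factor $3/2$.
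Together with \cref{thm:lower}(a), this shows that no distribution of such circuits and no unbiased estimator improves on \cref{thm:main} by more than a constant factor when $R\leq2^{k/2}$ or $R\geq2^{2k/3}$.

The closest earlier result is due to Lo Monaco \emph{et al.}~\cite{lomonaco}, who obtained the value $d(3/2)^k$ for the largest dimension spanned by the POVM elements in the case of maximally entangled measurements with $k\leq n$.
They also showed that an informationally complete measurement needs about $1.26n$ T-gates or more, and a bound of $1.415n$ is reported in~\cite{senge}.
\Cref{thm:count} holds for all circuits, and as a by-product it raises this bound to $n/\log_2(3/2)\approx1.71n$.

\smallskip\textbf{Counting circuits.}
Combining the upper and lower bounds gives the exchange rate between T-gates and distinct circuits.

\begin{corollary}\label{cor:circuits}
Let $k\leq3n/2$ and $d^{-1/2}\leq\eps\leq1/5$.
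Minimized over all distributions of measurements with $k$ T-gates, all $R$ and all estimators, the number of rounds needed for the task in \cref{thm:lower}(b) is
\begin{equation*}
  L=\Theta\bigl(1+(2/3)^k/\eps^2\bigr).
\end{equation*}
\end{corollary}

In particular, for large $n$ the T-count at which a \emph{single} random circuit suffices is
\begin{equation*}
  k=\log_{3/2}(1/\eps^2)\pm\bigO(1)\approx3.42\log_2(1/\eps).
\end{equation*}
With $4\log_2(1/\eps)+\bigO(1)$ T-gates, one circuit and $\bigO(1/\eps^2)$ shots suffice.
The standard estimator needs about $4.82\log_2(1/\eps)$ T-gates to reach variance $\eps^2$, however many shots it is given.
As usual, a median over $\bigO(\log(M/\delta))$ independent repetitions handles $M$ observables with failure probability~$\delta$.

One question remains open.
For $2^{k/2}<R<2^{2k/3}$ our estimator is optimal for $\mathbb U_k$, but we have not excluded that other circuits with $k$ T-gates do better.
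By \cref{thm:lower,thm:count} and Lemma~\ref{lem:nu}, they can gain at most a factor $\bigO(2^{0.021k})$.

\appendix
\onecolumngrid
\bigskip
\begin{center}
\Large\textsc{Supplemental Material}
\end{center}

We first bound the variance of a general estimator under a random Clifford unitary.
We then prove the upper bounds and the lower bounds in turn, and close with three technical lemmas.

\section{Averages over the Clifford group}

\subsection{Pauli operators and symplectic orbits}
Let $\mc P=\{I,X,Y,Z\}^{\ot n}$, $\mc P^*=\mc P\setminus\{I\}$ and $D=\abs{\mc P^*}=d^2-1$.
We identify $\mc P$ with $\mathbb F_2^{2n}$, and write $P\oplus Q$ for the element of $\mc P$ proportional to $PQ$.
The symplectic form $[P,Q]$ equals $0$ if $P$ and $Q$ commute and $1$ otherwise.
Each element of $\mc P^*$ anticommutes with a fraction $p=d^2/(2D)$ of~$\mc P^*$.
A subspace on which the form vanishes is \emph{isotropic}.
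It has at most $d$ elements, and if it has exactly $d$ it is \emph{Lagrangian} and equals its symplectic complement.

A Clifford unitary acts by $CPC^\dagger=\eps_C(P)\,\sigma P$, where $\eps_C(P)=\pm1$ and $\sigma\in\mathrm{Sp}(2n,\mathbb F_2)$.
If $C$ is uniformly random, so is~$\sigma$.
By Witt's theorem, every injective form-preserving linear map defined on a subspace extends to a symplectic map~\cite{taylor}.
Hence the stabilizer of $S\in\mc P^*$ has two orbits on $\mc P\setminus\{I,S\}$, namely
\begin{equation*}
  \Omega_S^i=\{P\notin\{I,S\}:[P,S]=i\},\qquad i=0,1,
\end{equation*}
and each has at least $d^2/2-2$ elements.
Norms without a subscript are Euclidean or Hilbert-Schmidt norms.

\begin{lemma}\label{lem:mixing}
Let either (i) $\Omega=\mc P^*$ and $\sigma$ be uniform in the symplectic group, or (ii) $\Omega=\Omega_S^i$ and $\sigma$ be uniform in the stabilizer of~$S$.
For $a,b\colon\Omega\to\mathbb C$, the sum $Y=\sum_{P\in\Omega}a(\sigma P)b(P)$ has mean $(\sum a)(\sum b)/\abs\Omega$, and
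\begin{equation*}
  \EE\abs{Y-\EE Y}^2\leq\frac{\kappa}{d^2}\norm a^2\norm b^2,
\end{equation*}
where $\kappa=2+\bigO(1/d)$ in case (i) and $\kappa=\bigO(1)$ in case (ii).
\end{lemma}
\begin{proof}
The formula for the mean follows from transitivity.
Subtracting from $a$ and $b$ their averages turns $Y$ into $Y-\EE Y$ and does not increase the norms, so we may assume $\sum a=\sum b=0$.
We may also assume $n\geq3$, since for $n=2$ the Cauchy-Schwarz inequality suffices.
The pair $(\sigma P,\sigma Q)$ is uniform on the orbit of $(P,Q)$, so
\begin{equation*}
  \EE\abs Y^2=\sum_\Lambda\frac{a_\Lambda b_\Lambda}{\abs\Lambda},\qquad a_\Lambda=\sum_{(P,Q)\in\Lambda}a(P)\overline{a(Q)},
\end{equation*}
where $\Lambda$ runs over the orbits on $\Omega\times\Omega$ and $b_\Lambda$ is defined likewise.

Witt's theorem identifies the orbits.
The small ones are $\{Q=P\}$ and, in case (ii) only, $\{Q=P\oplus S\}$.
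They have size $\abs\Omega$ and satisfy $\abs{a_\Lambda}\leq\norm a^2$.
The remaining pairs form two large orbits, according to the value of $[P,Q]$.
These have size at least $D(d^2/2-2)$ in case (i) and at least $\abs\Omega(d^2/4-4)$ in case~(ii).
The indicator function of a large orbit is $\frac12(1\pm(-1)^{[P,Q]})$ minus the indicators of at most two small orbits.
The constant term does not contribute to $a_\Lambda$, and the Hadamard matrix $((-1)^{[P,Q]})_{P,Q\in\mc P}$ has operator norm~$d$.
Therefore $\abs{a_\Lambda}\leq(d/2+2)\norm a^2$.
In case (i) this gives
\begin{equation*}
  \frac{\kappa}{d^2}=\frac1D+\frac{2(d/2+2)^2}{D(d^2/2-2)}=\frac{2+\bigO(1/d)}{d^2},
\end{equation*}
and in case (ii) each of the four orbits contributes $\bigO(d^{-2})$.
\end{proof}

\subsection{The variance of a general estimator}
Let $\{\psi_x\}$ be the projectors onto an orthonormal basis, and let $B_x$ be traceless Hermitian operators with $\sum_xB_x=0$.
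Draw a uniformly random Clifford unitary $C$, draw $x$ with probability $\tr(\psi_xC\rho C^\dagger)$, and set
\begin{equation*}
  \mathbf X=(d+1)\tr(B_xCOC^\dagger).
\end{equation*}
With $\phi(P)=\frac1d\sum_x\tr(\psi_xP)\tr(B_xP)$, the statistics of $\mathbf X$ are governed by three numbers:
\begin{equation}\label{eq:mvxi}
  m=\frac1{d-1}\sum_{P\in\mc P^*}\phi(P),\qquad
  v=\frac1{d-1}\sum_x\tr(B_x^2),\qquad
  \xi=\frac1{d-1}\sum_{P\in\mc P^*}\phi(P)^2.
\end{equation}

\begin{lemma}\label{lem:variance}
The average of $\mathbf X$ over $R$ shots with the same $C$ has mean $m\tr(O\rho)$ and variance at most
\begin{equation*}
  \Bigl[\bigl(3+\bigO(1/d)\bigr)\frac vR+\bigl(2+\bigO(1/d)\bigr)\frac{R-1}R\,\xi+\bigO(v/d)\Bigr]\tr(O^2).
\end{equation*}
\end{lemma}
\begin{proof}
By the law of total variance, as in \cite[Lemma~1]{hw}, the variance is $\frac1R\VV(\mathbf X)+\frac{R-1}R\VV(\EE(\mathbf X|C))$.
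We bound the two terms separately.
Write $\rho^\circ=\rho-I/d$ and $\psi_x^\circ=\psi_x-I/d$.
Both have operator norm at most one.

\emph{A single shot.}
We have $\tr(\psi_xC\rho C^\dagger)=1/d+\tr(\psi_x^\circ C\rho^\circ C^\dagger)$.
The Clifford group is a unitary 3-design~\cite{design}, so $\EE\mathbf X^2$ is given by the unitary Weingarten formula~\cite{collins}.
For traceless operators only permutations without fixed points contribute.
The Weingarten coefficients that we need are $1/D$ for the identity in $S_2$, and $(d^2-2)/(dD(d^2-4))$ and $2/(dD(d^2-4))$ for the identity and a 3-cycle in~$S_3$.
Thus
\begin{equation*}
  \EE\mathbf X^2=(d+1)^2\sum_x\Bigl[\frac{\tr(B_x^2)\tr(O^2)}{dD}+\frac{2d\,\tr(\psi_x^\circ B_x^2)\tr(\rho^\circ O^2)}{D(d^2-4)}\Bigr]
  \leq\bigl(3+\bigO(1/d)\bigr)\,v\tr(O^2).
\end{equation*}

\emph{Splitting the conditional mean.}
Put $K=\sum_x\psi_x\ot B_x=\sum_x\psi_x^\circ\ot B_x$ and $J=\rho^\circ\ot O$.
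Then
\begin{equation*}
  \EE(\mathbf X|C)=(d+1)\tr\bigl[K\,C^{\ot2}JC^{\dagger\ot2}\bigr],\qquad\norm K^2=(d-1)v,\qquad\norm J^2\leq\tr(O^2).
\end{equation*}
Both $K$ and $J$ lie in the span of the orthonormal operators $P\ot PS/d$ with $S\in\mc P$ and $P\notin\{I,S\}$.
Call their coefficients $K_S(P)$ and $J_S(P)$.
Conjugation by $C^{\ot2}$ maps $P\ot PS$ to $\eps_C(S)\,\sigma P\ot(\sigma P)(\sigma S)$.
Therefore
\begin{equation*}
  \EE(\mathbf X|C)=\sum_{S\in\mc P}Y_S,\qquad Y_S=(d+1)\,\eps_C(S)\sum_P\overline{K_{\sigma S}(\sigma P)}\,J_S(P).
\end{equation*}
Replacing $C$ by $CQ$ for a Pauli operator $Q$ preserves the distribution of $C$ and multiplies $Y_S$ by $(-1)^{[S,Q]}$.
Averaging over $Q$ shows that the $Y_S$ are uncorrelated, and that $\EE Y_S=0$ for $S\neq I$.

\emph{The term $S=I$.}
Here $K_I=\phi$ and $J_I(P)=\tr(\rho P)\tr(OP)/d$.
Hence $\sum_PJ_I(P)=\tr(O\rho)$, and $\norm{J_I}^2\leq\tr(O^2)/d$ because $\abs{\tr(\rho P)}\leq1$.
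Lemma~\ref{lem:mixing}(i) gives $\EE Y_I=m\tr(O\rho)$ and $\VV(Y_I)\leq(2+\bigO(1/d))\,\xi\tr(O^2)$.

\emph{The terms $S\neq I$.}
Let $\alpha_S^i$ and $\beta_S^i$ be the sums of $K_S$ and $J_S$ over $\Omega_S^i$.
The image $S'=\sigma S$ is uniform in $\mc P^*$.
Given $S'$, the map $\sigma$ is uniform on a coset of the stabilizer of $S$, and it sends $\Omega_S^i$ onto $\Omega_{S'}^i$.
We apply Lemma~\ref{lem:mixing}(ii) to each of the two orbits and sum over $S$ and~$S'$.
Since $(d+1)^2/D=\bigO(1)$, this yields
\begin{equation}\label{eq:offdiag}
  \sum_{S\neq I}\EE\abs{Y_S}^2\leq\bigO(d^{-4})\Bigl(\sum_{S',i}\abs{\alpha_{S'}^i}^2\Bigr)\Bigl(\sum_{S,i}\abs{\beta_S^i}^2\Bigr)+\bigO(d^{-2})\norm K^2\norm J^2.
\end{equation}
The linear maps $A\ot B\mapsto AB$ and $A\ot B\mapsto BA$ send $P\ot PS/d$ to $S/d$ and to $(-1)^{[P,S]}S/d$, respectively.
So the coefficient of $S/d$ is $\alpha_S^0+\alpha_S^1$ in $\sum_x\psi_xB_x$, and it is $\alpha_S^0-\alpha_S^1$ in the adjoint of this operator.
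By the parallelogram law, and by the same argument for $J$,
\begin{equation*}
  \sum_{S,i}\abs{\alpha_S^i}^2\leq d\,\Bigl\lVert\sum_x\psi_xB_x\Bigr\rVert^2=d\sum_x\tr(\psi_xB_x^2)\leq d^2v,
  \qquad
  \sum_{S,i}\abs{\beta_S^i}^2\leq d\,\norm{\rho^\circ O}^2\leq d\tr(O^2).
\end{equation*}
Thus the right-hand side of \cref{eq:offdiag} is $\bigO(v/d)\tr(O^2)$, which completes the proof.
\end{proof}

\section{Weighted shadow estimation}
Both upper bounds use the identity
\begin{equation}\label{eq:key}
  g_R(\lambda)^2\Bigl(\frac1R+\frac{R-1}R\lambda\Bigr)=g_R(\lambda).
\end{equation}

We also need a description of $\mathbb U_k$ by matrices.
Let $G_u$ and $G^{(w)}$ be the $D\times D$ matrices of the maps in \cref{eq:Gu} on traceless operators, in the Pauli basis.
Put $G=G_1$ and $F=\sum_w\gamma(w)G^{(w)}$.
Then $G$ is real orthogonal, and $F$ is real for real weights~$\gamma$.
Moving all Clifford maps in \cref{eq:Gu} to the left gives
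\begin{equation}\label{eq:rotations}
  G_u=\Sigma\,T_{u,Q_1}\cdots T_{u,Q_k},\qquad
  T_{u,Q}\colon P\mapsto\begin{cases}P&\text{if }[P,Q]=0,\\ u\,(P+iQP)/\sqrt2&\text{if }[P,Q]=1.\end{cases}
\end{equation}
Here $\Sigma$ is the signed permutation matrix of $\mc C_0\cdots\mc C_k$.
The axes $Q_j=(\mc C_j\cdots\mc C_k)^{-1}(Z_1)$ are independent and uniform in $\pm\mc P^*$.
For $\abs u=1$ the matrix $T_{u,Q}$ is unitary, with adjoint $T_{\bar u,-Q}$.
Finally, let $A(P,z)=G(P,z)F(P,z)$ for $P,z\in\mc P^*$, and
\begin{equation}\label{eq:thq}
  t=\frac1D\sum_{P,z}A(P,z),\qquad h=\frac1D\sum_{P,z}F(P,z)^2,\qquad q=\frac1D\sum_{P,z}A(P,z)^2.
\end{equation}

\begin{restated}[\cref{thm:main}, restated]
For $\mathbb U_k$ and $1\leq R\leq d$, the estimator~\eqref{eq:estimator} is unbiased and satisfies $\VV_R(O,\rho)\leq(4+\bigO(R/d))\tr(O^2)/\nu_k(R)$.
Moreover, $1/\nu_k(R)\leq2/R+2\cdot2^{-k/2}$, and $1/\nu_k(R)\leq8(2/3)^k$ if $R\geq2^{2k/3}$.
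\end{restated}
\begin{proof}
The bounds on $\nu_k(R)$ are part of Lemma~\ref{lem:nu}.
Assume first that $k\leq3n$.

We may replace $C_0$ by $C_0C$ and $C_k$ by $C'C_k$, where $C$ and $C'$ are further independent uniformly random Clifford unitaries.
This does not change the distribution of the gates.
The matrices $G$ and $F$ continue to refer to $C_0,\dots,C_k$.
We average first over $C$, then over $C'$, and then over $C_0,\dots,C_k$.

\emph{The average over $C$.}
We have $C'^\dagger\proj xC'-I/d=\frac1d\sum_{z\in\mc L^*}\chi_x(z)\,z$.
Here $\mc L^*$ is the image of $\{I,Z\}^{\ot n}\setminus\{I\}$ under a uniformly random symplectic map, and the signs satisfy $\sum_x\chi_x(z)\chi_x(z')=d\,\delta_{z,z'}$.
With everything but $C$ fixed, we are in the setting of Lemma~\ref{lem:variance}, with
\begin{equation*}
  \tr(\psi_xP)=\sum_{z\in\mc L^*}\chi_x(z)G(P,z),\qquad\tr(B_xP)=\sum_{z\in\mc L^*}\chi_x(z)F(P,z)\qquad(P\in\mc P^*).
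\end{equation*}
It follows that
\begin{equation*}
  \phi(P)=\sum_{z\in\mc L^*}A(P,z),\qquad v=\frac1{d-1}\sum_{z\in\mc L^*}\sum_PF(P,z)^2.
\end{equation*}

\emph{The average over $C'$.}
Apply Lemma~\ref{lem:mixing}(i) with $b$ the indicator function of $\{I,Z\}^{\ot n}\setminus\{I\}$.
It shows that $\sum_{z\in\mc L^*}a(z)$ has mean $\sum a/(d+1)$ and variance at most $(2+\bigO(1/d))\norm a^2/d$.
The rows and columns of $G$ are unit vectors, so the Cauchy-Schwarz inequality gives
\begin{equation*}
  \sum_z\Bigl(\sum_PA(P,z)\Bigr)^2\leq Dh,\qquad\sum_P\Bigl(\sum_zA(P,z)\Bigr)^2\leq Dh.
\end{equation*}
Taking $a(z)=\sum_PF(P,z)^2$ for $v$, $a(z)=\sum_PA(P,z)$ for $m$, and $a(z)=A(P,z)$ for each term of $\xi$, we obtain
\begin{equation}\label{eq:Cprime}
  \EE_{C'}v=h,\qquad\EE_{C'}m=t,\qquad\VV_{C'}(m)=\bigO(h/d),\qquad\EE_{C'}\xi\leq\frac h{d+1}+\bigl(2+\bigO(1/d)\bigr)q.
\end{equation}

\emph{The average over $C_0,\dots,C_k$.}
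Let $\Gamma=\sum_{w=0}^k\gamma(w)^2$.
Lemma~\ref{lem:paths} below states that
\begin{equation}\label{eq:paths}
  \EE t=\EE\gamma(\mathbf w),\qquad\EE h=\EE\gamma(\mathbf w)^2,\qquad
  \EE q\leq\EE\bigl[\gamma(\mathbf w)^22^{-\mathbf w}\bigr]+\frac{k^2\Gamma}D,\qquad\VV(t)\leq\frac{k^2\Gamma}D.
\end{equation}
By \cref{eq:gamma}, $\EE m=\EE t=1$, so the estimator is unbiased.
Its variance is at most the expectation of the bound in Lemma~\ref{lem:variance}, plus $\VV(m)\tr(O\rho)^2$.
Using \cref{eq:Cprime,eq:paths} and $\tr(O\rho)^2\leq\tr(O^2)$, we find
\begin{equation*}
  \frac{\VV_R(O,\rho)}{\tr(O^2)}\leq\bigl(4+\bigO(1/d)\bigr)\,\EE\Bigl[\gamma(\mathbf w)^2\Bigl(\frac1R+\frac{R-1}R2^{-\mathbf w}\Bigr)\Bigr]
  +\bigO\Bigl(\frac{\EE\gamma(\mathbf w)^2}d\Bigr)+\bigO\Bigl(\frac{k^2\Gamma}{d^2}\Bigr).
\end{equation*}
By \cref{eq:key}, the first expectation equals $1/\tilde\nu$.
We have $\tilde\nu\geq\nu_k(R)$, because $p\geq1/2$ and $g_R(2^{-w})$ is nondecreasing in~$w$.
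Set $\zeta=R/(d\tilde\nu)$.
Since $0\leq\gamma\leq R/\tilde\nu$ and $\EE\gamma(\mathbf w)=1$, the two error terms are $\bigO(\zeta)$ and $\bigO(k^3\zeta^2)$.
By Lemma~\ref{lem:nu}, $R\leq d$ and $k\leq3n$,
\begin{equation*}
  \zeta\leq2/d+2\cdot2^{-k/2}\leq4\cdot2^{-k/3}.
\end{equation*}
Hence $k^3\zeta=\bigO(1)$, and both error terms are $\bigO(R/d)/\nu_k(R)$.
This proves the theorem for $k\leq3n$.

For $k>3n$, write the circuit as $U'V$, where $U'\in\mathbb U_{3n}$ contains the marked gates and $V$ is independent of~$U'$.
Given $V$, the estimator is the one for $\mathbb U_{3n}$, applied to $V\rho V^\dagger$ and $VOV^\dagger$.
It is therefore conditionally unbiased, and it obeys the variance bound with $\nu_{3n}(R)$.
By Lemma~\ref{lem:nu} and $\nu_k(R)\leq R$,
\begin{equation*}
  \frac1{\nu_{3n}(R)}\leq\frac1R+\Bigl(\frac{27}{64}\Bigr)^n\leq\frac{1+R/d}{\nu_k(R)}.\qedhere
\end{equation*}
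\end{proof}

\begin{restated}[\cref{thm:basis}, restated]
For a basis measurement $E=\{\psi_x\}$ preceded by a random Clifford unitary, and $1\leq R\leq d$, there is an unbiased estimator with $\VV_R(O,\rho)\leq(3+\bigO(R/d))\tr(O^2)/\nu(E,R)$.
For the single-layer circuit, $\nu(E,R)\geq\nu_k(R)$.
\end{restated}
\begin{proof}
Write $\nu=\nu(E,R)$, and apply Lemma~\ref{lem:variance} to
\begin{equation*}
  B_x=\frac1{d\nu}\sum_{P\in\mc P^*}g_R(\lambda_P)\tr(\psi_xP)\,P.
\end{equation*}
Then $\phi(P)=\lambda_Pg_R(\lambda_P)/\nu$, so $m=1$ and
\begin{equation*}
  v=\frac1{(d-1)\nu^2}\sum_{P\in\mc P^*}\lambda_Pg_R(\lambda_P)^2\leq\frac R\nu,\qquad
  \xi=\frac1{(d-1)\nu^2}\sum_{P\in\mc P^*}\lambda_P^2g_R(\lambda_P)^2.
\end{equation*}
\Cref{eq:key} gives $v/R+(R-1)\xi/R=1/\nu$, which proves the variance bound.

For the single-layer circuit, $\lambda_P$ is a product over the qubits.
The factors for $(I,X,Y,Z)$ are $(1,\frac12,\frac12,0)$ on a qubit with a T-gate and $(1,0,0,1)$ on any other qubit.
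So $\lambda_P=2^{-w}$ for exactly $2^{n-k}\binom kw2^w$ operators $P\in\mc P$, and $\lambda_P=0$ for the rest.
Removing the identity, for which $g_R(1)=1$, gives $\nu=(d\nu_k(R)-1)/(d-1)\geq\nu_k(R)$.
\end{proof}

\section{Lower bounds for circuit reuse}
For every POVM we have $\sum_{P\in\mc P}\tr(E_xP)^2=d\tr(E_x^2)\leq d\tr(E_x)^2$.
Together with the bounds on $g_R$ stated after \cref{eq:g}, this gives
\begin{equation}\label{eq:povm}
  \sum_{P\in\mc P^*}\lambda_P\leq d-1,\qquad\nu(E,R)\leq R,\qquad\sum_{P\in\mc P^*}\min\{1,R\lambda_P\}\leq2(d-1)\,\nu(E,R).
\end{equation}
We use the squared Hellinger distance $\Hel^2=\sum(\sqrt{p_1}-\sqrt{p_0})^2$ between two distributions.
It is at most $2$, it is at most $\chi^2=\sum(p_1-p_0)^2/p_0$, and it is subadditive over independent samples.
The total variation distance is at most~$\Hel$~\cite{tsybakov}.
The record of a round is the sampled POVM together with the $R$ outcomes.
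The distributions of this record under $\rho_0=I/d$ and under another state $\rho_1$ therefore satisfy
\begin{equation}\label{eq:hellinger}
  \Hel^2\leq\EE_E\min\{2,R\chi_E^2\},\qquad\chi_E^2=\sum_x\frac{d\,\tr[E_x(\rho_1-\rho_0)]^2}{\tr(E_x)}.
\end{equation}

\begin{restated}[\cref{thm:lower}, restated]
(a) For $R\leq d$ and a suitable $O$ with $\tr(O^2)=1$, unbiased estimators based on one round have $\max_\rho\VV_R(O,\rho)\geq1/(100\,\bar\nu)$.
(b) For $d^{-1/2}\leq\eps\leq1/5$, reaching accuracy $\eps$ with probability $2/3$ for each $\rho$ and each $O$ with $\tr(O^2)\leq1$ takes $L\geq1/(1800\,\eps^2\bar\nu)$ rounds.
(c) For $\mathbb U_k$ and $R\leq d$, we have $\bar\nu\leq2\nu_k(R)$.
\end{restated}
\begin{proof}
(a) For $P\in\mc P^*$ take $O=P/\sqrt d$ and $\rho_1=(I+P/2)/d$.
The expectation values in $\rho_0$ and $\rho_1$ are $0$ and $\Delta=1/(2\sqrt d)$, and $\chi_E^2=\lambda_P/4$.
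By \cref{eq:povm,eq:hellinger}, the average of $\Hel^2$ over $P$ is at most $R/(4(d+1))\leq1/4$, and it is also at most $4\bar\nu/d$.
Fix a $P$ for which $\Hel^2$ does not exceed its average.
Suppose that an unbiased estimator $f$ has variance at most $V$ in both states.
Then the Cauchy-Schwarz inequality gives
\begin{equation*}
  \Delta^2=\Bigl(\sum(f-\Delta/2)(p_1-p_0)\Bigr)^2\leq2\,\Hel^2\sum(f-\Delta/2)^2(p_0+p_1)\leq(4V+\Delta^2)\,\Hel^2.
\end{equation*}
Hence $\frac34\Delta^2\leq16V\bar\nu/d$, that is, $V\geq3/(256\,\bar\nu)\geq1/(100\,\bar\nu)$.

(b) Let $r$ be the largest power of two with $r\leq1/(25\eps^2)$.
Then $1\leq r\leq d/2$ and $r\geq1/(50\eps^2)$.
Choose a uniformly random isotropic subspace $\mc S$ with $d/r$ elements, and independent uniformly random signs for a set of its generators.
The maximally mixed state on the resulting $r$-dimensional code is $\rho_1=\frac1d\sum_{P\in\mc S}s_PP$, where the signs satisfy $\EE\,s_Ps_Q=\delta_{P,Q}$.
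The average of $\chi_E^2$ over the signs is thus $\sum_{P\in\mc S\setminus\{I\}}\lambda_P$.
Each $P\in\mc P^*$ lies in $\mc S$ with probability $(d/r-1)/D$.
Since $y\mapsto\min\{2,y\}$ is concave and subadditive, \cref{eq:povm,eq:hellinger} show that the average of $\Hel^2$ over the code is at most
\begin{equation*}
  \frac{d/r-1}D\,\EE_E\sum_{P\in\mc P^*}2\min\{1,R\lambda_P\}\leq\frac{4\bar\nu}r.
\end{equation*}
Fix a code with $\Hel^2\leq4\bar\nu/r$, and let $O=\sqrt r(\rho_1-\rho_0)$.
Then $\tr(O^2)=1-r/d\leq1$, and
\begin{equation*}
  \tr[O(\rho_1-\rho_0)]=\frac{1-r/d}{\sqrt r}\geq\frac1{2\sqrt r}>2\eps.
\end{equation*}
An estimator with the assumed accuracy therefore identifies each of the two states with probability at least $2/3$.
So the records of $L$ rounds are at total variation distance at least $1/3$, which forces $4L\bar\nu/r\geq1/9$.

(c) For a circuit in $\mathbb U_k$ we have $\lambda_P=\sum_zG(P,z)^2$, where $z$ runs over $\{I,Z\}^{\ot n}\setminus\{I\}$.
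We may drop $\Sigma$ from \cref{eq:rotations}, as it only permutes the~$\lambda_P$.
Expanding the product writes $G(P,z)$ as a sum over the paths from $z$ to~$P$, in which a path with $w$ branchings contributes $\pm2^{-w/2}$.
A path is determined by $z$ and by the set of steps at which its Pauli operator changes.
Its sign flips under $Q_j\mapsto-Q_j$ exactly when $j$ belongs to this set.
Averaging over the signs of the axes therefore removes all cross terms, and turns $\lambda_P$ into the sum of $2^{-w}$ over the paths that end at~$P$.

The function $\lambda\mapsto\lambda g_R(\lambda)$ is concave and vanishes at zero, so it is subadditive.
By Jensen's inequality,
\begin{equation*}
  \bar\nu\leq\frac1{d-1}\,\EE\sum_{\text{paths}}2^{-w}g_R(2^{-w})=\EE\,g_R(2^{-\mathbf w}),\qquad\mathbf w\sim\mathrm{Bin}(k,p).
\end{equation*}
For the equality, note that $2^{-w}/(d-1)$ is the probability of a path when we choose $z$ uniformly and toss a fair coin at each branching.
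Each new axis anticommutes with the current operator with probability~$p$.
If $k\leq3n$, the right-hand side is at most $(2p)^k\nu_k(R)\leq e^{3n/D}\nu_k(R)\leq2\nu_k(R)$.
If $k>3n$, Lemma~\ref{lem:nu} gives $1/\nu_k(R)\leq1/R+1/d\leq2/R$, and so $\bar\nu\leq R\leq2\nu_k(R)$.
\end{proof}

\begin{restated}[\cref{thm:count}, restated]
A measurement $E$ with $k$ T-gates has $\lambda_P\neq0$ for at most $d(3/2)^k$ operators $P\in\mc P$, and $\nu(E,R)\leq\min\{R,\frac43(3/2)^k\}$.
\end{restated}
\begin{proof}
We work with the Pauli operators on the system and the ancillas together.
Call a coset of a Lagrangian subspace a \emph{flat}.
A \emph{cover} of a set $\mc A$ of Pauli operators assigns a number $c_{\mc F}\geq0$ to each flat $\mc F$, in such a way that $\sum_{\mc F\ni P}c_{\mc F}\geq1$ for every $P\in\mc A$.
Its \emph{weight} is $\sum_{\mc F}c_{\mc F}$.

We propagate the readout projectors backwards through the circuit and keep a cover of the union $\mc A$ of their Pauli supports.
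At the start, $\mc A$ is the Lagrangian subspace of $Z$-type operators, which has a cover of weight one.
Clifford gates map flats to flats, so they preserve the weight.
After a T-gate with axis~$Q$, the support is contained in
\begin{equation*}
  \mc A'=\mc A\cup\{P\oplus Q:P\in\mc A,\ [P,Q]=1\}.
\end{equation*}

We claim that for each flat $\mc F=P_0\oplus\mc L$, the corresponding set $\mc F'$ has a cover of weight at most $3/2$.
If $Q\in\mc L$, then $\mc F'=\mc F$ and we are done.
Otherwise some $\ell\in\mc L$ anticommutes with $Q$, and $\mc L_0=\{P\in\mc L:[P,Q]=0\}$ has index two in~$\mc L$.
The sets $\mc F_i=\{P\in\mc F:[P,Q]=i\}$ are then cosets of $\mc L_0$, and
\begin{equation*}
  \mc F'=\mc F_0\cup\mc F_1\cup(\mc F_1\oplus Q).
\end{equation*}
Any two of these three cosets differ by $\ell$, $Q$ or $\ell\oplus Q$.
Each of these three operators lies outside $\mc L_0$ and commutes with $\mc L_0$, so together with $\mc L_0$ it spans a Lagrangian subspace.
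Hence the union of any two of the three cosets is a flat.
Every point of $\mc F'$ lies in two of these three flats, so assigning $1/2$ to each of them proves the claim.

Now replace each flat $\mc F$ in the cover of $\mc A$ by $c_{\mc F}$ times the cover of $\mc F'$.
Each point of $\mc A'$ arises from some $P\in\mc A$, and it lies in $\mc F'$ whenever $P\in\mc F$.
So we obtain a cover of $\mc A'$, and the weight has grown by at most a factor $3/2$.
At the input of the circuit we thus have a cover of weight at most $(3/2)^k$.

It remains to project the ancillas onto $\ket0$.
If $\lambda_P\neq0$, then $P\ot Z^b$ belongs to the final support for some $Z$-type operator $Z^b$ on the ancillas.
For a set $\mc F$ let $\pi(\mc F)=\{P\in\mc P:P\ot Z^b\in\mc F\text{ for some }b\}$.
If $\mc F$ is a coset of a Lagrangian subspace $\mc L$, then $\pi(\mc F)$ is empty or a coset of $\pi(\mc L)$.
The subspace $\pi(\mc L)$ is isotropic, because the $Z^b$ commute with each other.
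Therefore
\begin{equation*}
  \abs{\{P:\lambda_P\neq0\}}\leq\sum_{\mc F}c_{\mc F}\abs{\pi(\mc F)}\leq d\,(3/2)^k.
\end{equation*}
The bound on $\nu(E,R)$ follows from $\lambda g_R(\lambda)\leq1$, $d/(d-1)\leq4/3$ and \cref{eq:povm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuits}]
At least one round is needed, and \cref{thm:lower}(b) and \cref{thm:count} give $L\geq(2/3)^k/(2400\,\eps^2)$ for every~$R$.
Conversely, use $\mathbb U_k$ with $R=\lceil2^{2k/3}\rceil\leq d$.
By \cref{thm:main}, the mean of $L$ rounds has variance $\bigO((2/3)^k/L)$, and Chebyshev's inequality gives the upper bound.
\end{proof}

\section{Technical lemmas}
The first lemma shows that an approximate left and right eigenvector causes only a second-order error in a diagonal matrix element.
This is what keeps \cref{thm:main} valid all the way up to $R=d$.

\begin{lemma}\label{lem:perturb}
Let $M$ have operator norm at most one, let $e$ be a unit vector, and set $\mu=\langle e,Me\rangle$.
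If $\norm{Me-\mu e}\leq\eta$ and $\norm{M^\dagger e-\bar\mu e}\leq\eta$, then $\abs{\langle e,M^ke\rangle-\mu^k}\leq k^2\eta^2/2$.
\end{lemma}
\begin{proof}
Let $s_j=M^je-\mu^je$.
Then $s_0=0$ and $s_{j+1}=Ms_j+\mu^j(Me-\mu e)$, so $\norm{s_j}\leq j\eta$.
Since $Me-\mu e$ is orthogonal to $e$, we have $\langle e,s_{j+1}\rangle=\mu\langle e,s_j\rangle+\langle M^\dagger e-\bar\mu e,s_j\rangle$.
Hence $\abs{\langle e,s_k\rangle}\leq\sum_{j<k}j\eta^2$.
\end{proof}

\begin{lemma}\label{lem:paths}
For any real weights $\gamma(0),\dots,\gamma(k)$ and $\mathbf w\sim\mathrm{Bin}(k,p)$, the quantities $t$, $h$ and $q$ of \cref{eq:thq} satisfy \cref{eq:paths}.
\end{lemma}
\begin{proof}
None of $t$, $h$ and $q$ depends on the factor $\Sigma$ in \cref{eq:rotations}, so we drop it.
Let $u$ and $u'$ lie on the unit circle, with normalized measure $du$, and put $\hat\gamma(u)=\sum_w\gamma(w)\bar u^w$.
Then
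\begin{equation}\label{eq:fourier}
  F=\int\hat\gamma(u)\,G_u\,du,\qquad\int\abs{\hat\gamma(u)}\,du\leq\sqrt\Gamma,
\end{equation}
where the inequality follows from Cauchy-Schwarz and Parseval.
We use the unit vectors
\begin{equation*}
  f=\frac1{\sqrt D}\sum_{P\in\mc P^*}\ket{P,P},\qquad e=\frac1{\sqrt D}\sum_{P\in\mc P^*}\ket{P,P,P,P}.
\end{equation*}

\emph{The means of $t$ and $h$.}
We have $T_{u,Q}=\mathrm{diag}(u^{[P,Q]})\,T_{1,Q}$.
The matrix $T_{1,Q}$ is real orthogonal, so $T_{1,Q}^{\ot2}$ fixes $f$, and
\begin{equation}\label{eq:twocopy}
  (T_{u,Q}\ot T_{u',Q})f=\frac1{\sqrt D}\sum_P(uu')^{[P,Q]}\ket{P,P}.
\end{equation}
The average of this vector over $Q$ is $(1-p+puu')f$.
As the axes are independent,
\begin{equation*}
  \frac1D\,\EE\sum_{P,z}G_u(P,z)G_{u'}(P,z)=\EE\langle f,(G_u\ot G_{u'})f\rangle=(1-p+puu')^k=\EE(uu')^{\mathbf w}.
\end{equation*}
Setting $u'=1$ and integrating against $\hat\gamma(u)$ gives $\EE t=\EE\gamma(\mathbf w)$.
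Integrating against $\hat\gamma(u)\hat\gamma(u')$ gives $\EE h=\EE\gamma(\mathbf w)^2$.

\emph{The mean of $q$.}
Let $M_Q=T_{u,Q}\ot T_{u',Q}\ot T_{1,Q}\ot T_{1,Q}$, which is unitary, and let $M=\EE M_Q$.
Then
\begin{equation*}
  \frac1D\,\EE\sum_{P,z}G_u(P,z)G_{u'}(P,z)G(P,z)^2=\langle e,M^ke\rangle.
\end{equation*}
If $[P,Q]=1$, the coefficient of $\ket{P,P,P,P}$ in $\sqrt D\,M_Qe$ receives $uu'/4$ from $P$ and $uu'/4$ from $P\oplus Q$.
Therefore
\begin{equation*}
  M_Qe=\frac1{\sqrt D}\sum_P(uu'/2)^{[P,Q]}\ket{P,P,P,P}+y_Q,
\end{equation*}
where $\norm{y_Q}\leq1$ and $y_Q$ is supported on quadruples that contain exactly two distinct operators, differing by~$Q$.
The first term averages to $\mu e$ with $\mu=1-p+puu'/2$.
The vectors $y_Q$ and $y_{Q'}$ have disjoint supports unless $Q'=\pm Q$.
Hence $\EE y_Q$ has norm at most $D^{-1/2}$, and it is orthogonal to~$e$.
The same argument applies to $M^\dagger$, with $u$ and $u'$ conjugated.
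Lemma~\ref{lem:perturb} now gives
\begin{equation*}
  \bigl|\langle e,M^ke\rangle-\EE(uu'/2)^{\mathbf w}\bigr|\leq\frac{k^2}{2D}.
\end{equation*}
Integrating against $\hat\gamma(u)\hat\gamma(u')$ and using \cref{eq:fourier} proves the bound on $\EE q$.

\emph{The variance of $t$.}
Let $t(u)=\langle f,(G_u\ot G)f\rangle$, so that $t=\int\hat\gamma(u)t(u)\,du$.
Put $N_Q=T_{u,Q}\ot T_{1,Q}$, and now let $\mu=1-p+pu$.
By \cref{eq:twocopy},
\begin{equation*}
  N_Qf=\mu f+y'_Q,\qquad y'_Q=\frac{u-1}{\sqrt D}\sum_P([P,Q]-p)\ket{P,P}.
\end{equation*}
The vector $y'_Q$ is orthogonal to $f$, has mean zero, and has norm at most one.
For $Q'\neq\pm Q$, exactly $d^2/4$ Pauli operators anticommute with both $Q$ and $Q'$, so
\begin{equation*}
  \abs{\langle y'_Q,y'_{Q'}\rangle}=\abs{u-1}^2\,\Bigl|\frac{d^2}{4D}-p^2\Bigr|\leq\frac{d^2}{D^2}.
\end{equation*}
Let $M'=\EE\,N_Q\ot\overline{N_Q}$.
Then $M'(f\ot f)=\abs\mu^2f\ot f+\EE\,y'_Q\ot\overline{y'_Q}$.
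The last term is orthogonal to $f\ot f$, and for independent $Q$ and $Q'$ its squared norm is
\begin{equation*}
  \EE\abs{\langle y'_Q,y'_{Q'}\rangle}^2\leq\frac1D+\frac{d^4}{D^4}\leq\frac2D.
\end{equation*}
The same holds for $M'^\dagger$, with $u$ conjugated.
Since $\EE\abs{t(u)}^2=\langle f\ot f,M'^k(f\ot f)\rangle$ and $\EE t(u)=\mu^k$, Lemma~\ref{lem:perturb} gives $\EE\abs{t(u)-\EE t(u)}^2\leq k^2/D$.
Minkowski's inequality and \cref{eq:fourier} then yield $\VV(t)\leq k^2\Gamma/D$.
\end{proof}

\begin{lemma}\label{lem:nu}
For all $k\geq0$ and $R\geq1$,
\begin{equation*}
  \frac1{\nu_k(R)}\leq\frac1R+\Bigl(\frac34\Bigr)^k,\qquad
  \frac1{\nu_k(R)}\leq\frac2R+2\cdot2^{-k/2},\qquad
  \frac1{\nu_k(R)}\leq\frac{\bigO(2^{0.021k})}{\min\{R,(3/2)^k\}}.
\end{equation*}
If $R\geq2^{2k/3}$, then also $1/\nu_k(R)\leq8\,(2/3)^k$.
\end{lemma}
\begin{proof}
Let $w\sim\mathrm{Bin}(k,1/2)$, and note that $1/g_R(2^{-w})\leq1/R+2^{-w}$.
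The first bound follows from Jensen's inequality and $\EE2^{-w}=(3/4)^k$.
The second follows from $\PP(w\geq k/2)\geq1/2$.

For the third, let $\theta=\log_2(3/2)$.
Then $\nu_k(R)\geq\frac12\min\{R,(3/2)^k\}\,\PP(w\geq\theta k)$.
By Stirling's formula this probability is at least $2^{-(1-H_2(\theta))k}/\operatorname{poly}(k)$, where $H_2$ is the binary entropy, and $1-H_2(\theta)=0.0209\ldots<0.021$.

For the last bound, let $w'\sim\mathrm{Bin}(k,2/3)$.
Then
\begin{equation*}
  \nu_k(R)=(3/2)^k\,\EE\bigl[2^{-w'}g_R(2^{-w'})\bigr]\geq\tfrac12(3/2)^k\,\EE\min\{R2^{-w'},1\}.
\end{equation*}
A binomial distribution has a median that is at most its mean rounded up~\cite{kaas}.
So with probability at least $1/2$ we have $w'\leq\lceil2k/3\rceil$, and in that case $R2^{-w'}\geq1/2$.
\end{proof}

\end{document}
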